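# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DEBIASED LOW-RANK TENSOR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank tensor bandits choose among multi-way actions whose mean rewards share a few latent factors. Rotated Inferential Tensor Elimination (RITE) equips such a bandit with a confidence interval for a fixed linear target. Its main guarantee is the asymptotic normality of a studentized, doubly debiased estimator. The original proof controls three remainders, concentrates an information matrix at random batch endpoints, and splits the variance error into four terms. We give a shorter proof that needs no exponential concentration inequality. Centering each observation at its conditional mean leaves a scalar martingale and a single inner product with a normal vector. A telescoping identity bounds the inner product, and one truncation lemma handles both the martingale and the variance estimator. We recover the theorem in both of its stated forms. The argument also removes several hypotheses and an explicit dimension factor from the rate condition.

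## 1 INTRODUCTION

Many sequential decisions combine several choices, such as an advertisement, a publisher, and a day. The mean rewards then form a tensor, and a low Tucker rank allows information to be shared across actions. Tensor elimination uses this structure to reduce regret (Zhou et al., 2024). Because it stops sampling poor actions, however, it may learn little about an action that an analyst wishes to evaluate.

RITE (Anonymous, 2027), whose paper we cite as [R], adds occasional exploration and a one-step correction in the tangent space of the Tucker manifold. The central result of [R] is that the corrected estimator has a standard normal limit after studentization. This result appears in two forms. Theorem 2 of [R] assumes that a remainder is negligible and that the variance estimator is consistent. Theorem S.6.2 of [R] derives these two properties from rate conditions, and nearly all of the work lies there.

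Inference for low-rank tensors from independent data is studied by Ma & Xia (2024) and Li et al. (2026). The latter also define their correction by an equation on the tangent space. For sequential data, writing a one-step estimator as a martingale plus a second-order bias is an established idea (van der Laan & Lendle, 2014), and martingale scores underlie the bandit methods of Hadad et al. (2021) and Bibaut et al. (2021). Recent general results do not directly cover RITE, whose importance weights can have order $T^{1/2}$. Saco (2026) keeps propensities bounded away from zero, and Leiner et al. (2026) require weights of order at most $T^{1/3}$.

We apply the martingale-plus-bias decomposition to RITE without passing to tangent coordinates. The correction direction and the estimation error are both fixed before a batch starts. The empirical information matrix therefore matters only through one bilinear form, which is a scalar martingale after centering. Measuring its increments by $\min\{|x|,x^2\}$ treats long and short batches together and also yields variance consistency. Table 1 compares the two arguments.

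*Table 1: Ingredients of the two proofs.*

| Task | Proof in [R] | This proof |
|---|---|---|
| Low-rank bias | Two remainders, local manifold geometry, tangent-projector errors | One inner product and Lemma S.1 |
| Sampling fluctuation | Matrix Freedman with peeling, scalar Freedman, union bound, separate short-batch argument | Two conditional moments and Lemma S.2 |
| Variance consistency | Four-term expansion and an extra rate assumption | Lemma S.2 and the triangle inequality |
| Normal limit | Martingale central limit theorem | The same theorem |

The auxiliary tools are not new. Lemma S.1 is the curvature bound of Luo & Zhang (2021, Lemma 9), with a matrix predecessor in Wei et al. (2016). Lemma S.2 is a classical stopping and truncation argument (compare Hall & Heyde, 1980, Chapter 2). Our contribution is the reduction of the RITE theorem to these two facts. We prove both, as well as the martingale central limit theorem, and use no result of [R]. Its estimation and regret theorems are separate statements that we do not revisit.

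## 2 TENSOR BANDIT MODEL AND NOTATION

### 2.1 NOTATION AND TENSOR ALGEBRA

Fix the order $d$ and let $\mathcal I=[p_1]\times\cdots\times[p_d]$. We write $\mathcal X(i)$ for an entry of a tensor, $\odot$ for the entrywise product, $\mathrm{Mat}_j$ for the mode-$j$ unfolding, and $\dagger$ for the pseudoinverse. The manifold $\mathcal M_{\mathbf r}$ consists of the tensors whose unfoldings have ranks $r_1,\dots,r_d$. Its tangent space at a point is the linear space of velocities of smooth curves through that point. For the reward tensor $\mathcal T^\star\in\mathcal M_{\mathbf r}$, put
$$\lambda_\star=\min_j\sigma_{r_j}\{\mathrm{Mat}_j(\mathcal T^\star)\}>0.$$
Limits are taken as the horizon $T$ grows. The dimensions, ranks, and tensors may depend on $T$.

### 2.2 BANDIT MODEL AND INFERENTIAL TARGET

Round $t$ produces an action $I_t\in\mathcal I$ and a reward $Y_t=\mathcal T^\star(I_t)+\xi_t$. Let $\mathcal F_{t-1}$ be the history before the round, and let $\mathcal F_{t-1/2}$ also contain the randomization that selects $I_t$. Write $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$. Throughout,
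$$\mathbb E(\xi_t\mid\mathcal F_{t-1/2})=0,\qquad \mathbb E_{t-1}\xi_t^2<\infty .$$
The target is $\theta^\star=\langle\mathcal T^\star,H\rangle$ for a deterministic tensor $H$. This includes the entries and entry differences considered in [R].

## 3 THE RITE ESTIMATOR

### 3.1 BATCHES AND EXPLORATION

After a warm-up, the rounds up to $T$ are divided into consecutive batches $\mathcal E_1,\dots,\mathcal E_{K_T}$. Batch $k$ starts at $t_k$ and has length $n_k$. The last batch may be truncated. We use only three features of RITE, all of which hold by its construction.

1. The batch containing round $t$ is determined by $\mathcal F_{t-1}$.
2. An estimate $\widehat{\mathcal T}^{(k-1)}\in\mathcal M_{\mathbf r}$ is computed from the data preceding batch $k$.
3. The probabilities $\pi_t(i)=\mathbb P(I_t=i\mid\mathcal F_{t-1})$ satisfy $\pi_t(i)\ge\varepsilon_tq_H(i)$. Here $\varepsilon_t>0$ is deterministic and $q_H$ is a fixed distribution with full support.

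Inference starts at a prespecified batch $k_0$. Sums over $k$ run from $k_0$ to $K_T$. Set
$$N=T-t_{k_0}+1,\qquad \alpha_k=\frac{n_k}{N},\qquad \mu_k=n_k\min_{t\in\mathcal E_k}\varepsilon_t,\qquad \rho_t=\frac{q_H(I_t)}{\pi_t(I_t)}.$$

### 3.2 DEBIASING

Let $\mathbb T_k$ be the tangent space at $\widehat{\mathcal T}^{(k-1)}$. Since $q_H$ has full support, there is a unique $G_k\in\mathbb T_k$ with
$$\langle q_H\odot G_k,\mathcal X\rangle=\langle H,\mathcal X\rangle\qquad\text{for all }\mathcal X\in\mathbb T_k. \tag{1}$$
In an orthonormal basis of $\mathbb T_k$, this is the equation $J_{H,k}g_{H,k}=h_{k-1}(H)$ of [R]. In that notation, $G_k(i)=g_{H,k}^\top s_i^{(k)}$ and $\|G_k\|_F=\|g_{H,k}\|$.

For $t\in\mathcal E_k$, define the estimated and ideal scores
$$\widehat\psi_t=\frac{\rho_tG_k(I_t)}{N}\{Y_t-\widehat{\mathcal T}^{(k-1)}(I_t)\},\qquad \psi_t=\frac{\rho_tG_k(I_t)}{N}\,\xi_t .$$
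Both are zero before $t_{k_0}$. The estimator and variance estimator of [R] are
$$\widehat\theta_{\rm db}=\sum_k\alpha_k\langle\widehat{\mathcal T}^{(k-1)},H\rangle+\sum_t\widehat\psi_t,\qquad \widehat V_T=\sum_t\widehat\psi_t^{\,2}. \tag{2}$$
Finally, put
$$V_T=\sum_t\mathbb E_{t-1}\psi_t^2,\qquad \mathrm{Rem}=\widehat\theta_{\rm db}-\theta^\star-\sum_t\psi_t .$$

## 4 THEORETICAL ANALYSIS

### 4.1 DOUBLY DEBIASED INFERENCE

We measure the error at the start of batch $k$ by
$$\Delta_k=\widehat{\mathcal T}^{(k-1)}-\mathcal T^\star,\qquad e_k=\|\Delta_k\|_F,\qquad \tau_k=\Big\{\sum_i q_H(i)G_k(i)^2\Delta_k(i)^2\Big\}^{1/2}.$$
Note that $\tau_k\le\|G_k\|_F\,e_k$.

**Assumption 1 (Score Regularity).** *There are deterministic $v_T>0$ such that $V_T/v_T\to_p1$ and, for every $\epsilon>0$,*
$$\ell_T(\epsilon):=\frac1{v_T}\sum_t\mathbb E_{t-1}\big[\psi_t^2\mathbf 1\{|\psi_t|>\epsilon\sqrt{v_T}\}\big]\to_p0 .$$

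If inference never starts, then $V_T=0$. That event has vanishing probability under Assumption 1 and can be ignored.

**Assumption 2 (Estimation Rate).**
$$\sum_k\alpha_k\left[(\|H\|_F+\|G_k\|_F)\min\Big\{e_k,\frac{e_k^2}{\lambda_\star}\Big\}+\tau_k\min\{1,\mu_k^{-1/2}\}\right]=o_p(\sqrt{v_T}). \tag{3}$$

**Theorem 1 (Asymptotic Normality).** *Let Assumption 1 hold.*

*(a) If*
$$\mathrm{Rem}/\sqrt{v_T}\to_p0\qquad\text{and}\qquad\widehat V_T/V_T\to_p1, \tag{4}$$
*then, for each $\alpha\in(0,1)$,*
$$\frac{\widehat\theta_{\rm db}-\theta^\star}{\widehat V_T^{1/2}}\Rightarrow N(0,1),\qquad \mathbb P\big\{|\widehat\theta_{\rm db}-\theta^\star|\le z_{1-\alpha/2}\widehat V_T^{1/2}\big\}\to1-\alpha. \tag{5}$$

*(b) Assumption 2 implies (4), and hence (5).*

Assumption 4 of [R] consists of our Assumption 1 together with (4), so part (a) gives Theorem 2 of [R]. Part (b) is the substantive statement. It does not require the estimates to lie in a neighborhood of $\mathcal T^\star$, and it permits arbitrarily short batches.

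### 4.2 THE ORIGINAL SUFFICIENT CONDITIONS

Let $p=\max_jp_j$ and $L_T=\dim\mathcal M_{\mathbf r}+\log(pT)\ge1$. Let $\bar r_{k-1}$ be the estimation radius in equation (113) of [R]. Put $A_k=e_k\eta_{k-1}+e_k^2/\lambda_\star$, where $\eta_{k-1}$ is the operator-norm error of the tangent projector. We use only that $\bar r_{k-1}$ and $\eta_{k-1}$ are nonnegative.

**Corollary 2 (Theorem S.6.2 of [R]).** *The conclusions (5) hold under the following conditions.*

*(i) $V_T/v_T\to_p1$ for deterministic $v_T>0$. Uniformly over the inference batches, $\|G_k\|_F\le C_g$ and $e_k=O_p(\bar r_{k-1})$.*

*(ii) For constants $\nu,\kappa>0$, we have $\mathbb E(\xi_t^2\mid\mathcal F_{t-1/2})\ge\nu^2$ and $\mathbb E(\xi_t^4\mid\mathcal F_{t-1/2})\le\kappa$. Moreover,*
$$\mathcal L_T:=\max_{k,\;t\in\mathcal E_k,\;i}\frac{q_H(i)|G_k(i)|}{\pi_t(i)N\sqrt{v_T}}\to_p0 .$$

*(iii) Both of the following sums are $o_p(\sqrt{v_T})$:*
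$$\sum_{k:\,\mu_k\ge L_T}\alpha_k\left[(\|H\|_F+C_g)\frac{\bar r_{k-1}^2}{\lambda_\star}+C_g\bar r_{k-1}\Big\{\sqrt{\frac{L_T}{\mu_k}}+\frac{L_T}{\mu_k}\Big\}\right], \tag{6}$$
$$\sum_{k:\,\mu_k<L_T}\alpha_k\big[\|H\|_FA_k+C_ge_k(1+\bar\rho_k)+C_gA_k\bar\rho_k\big]. \tag{7}$$
*Here $\bar\rho_k$ may be any nonnegative random variable. In [R] it is $n_k^{-1}\sum_{t\in\mathcal E_k}\rho_t\|s_{I_t}^{(k)}\|$.*

Every condition above, including the bound on $e_k$, is a hypothesis of Theorem S.6.2 of [R], either directly or through its Corollary S.6.1. In particular, (6), (7), and the condition on $\mathcal L_T$ are its conditions (114), (115), and (117).

That theorem additionally assumes a rate for $\eta_k$, bounds on the reference variance in its condition (44), and the residual condition (122). We need none of these. Assumption 2 also dispenses with the factor $L_T$ in (6), which comes from concentrating an entire matrix. As in [R], variance stabilization and the rate condition remain hypotheses on the experiment.

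# SUPPLEMENTARY MATERIAL

Section S.1 proves Theorem 1 and Corollary 2, stating each lemma where it is first needed. Section S.2 proves the lemmas.

## S.1 PROOF OF DOUBLY DEBIASED INFERENCE

Step 1 writes the remainder as a bias and a martingale. Steps 2 and 3 bound these terms, and Step 4 treats the variance estimator. Assumptions 1 and 2 are in force in these four steps.

### S.1.1 Step 1: Centering the Observations

For $t\in\mathcal E_k$, put
$$w_t=\frac{\rho_tG_k(I_t)}{N\sqrt{v_T}},\qquad X_t=w_t\xi_t,\qquad Z_t=w_t\Delta_k(I_t),$$
and set all three to zero before $t_{k_0}$. Then $\psi_t=\sqrt{v_T}X_t$ and $\widehat\psi_t=\sqrt{v_T}(X_t-Z_t)$.

On the predictable event $\{t\in\mathcal E_k\}$ with $k\ge k_0$, the quantities $N$, $G_k$, and $\Delta_k$ are determined by $\mathcal F_{t-1}$. Thus $w_t$ is $\mathcal F_{t-1/2}$-measurable and $\mathbb E_{t-1}X_t=0$. Summing over the possible actions gives
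$$\mathbb E_{t-1}Z_t=\frac{\langle q_H\odot G_k,\Delta_k\rangle}{N\sqrt{v_T}}.$$
By (2), $\mathrm{Rem}=\sum_k\alpha_k\langle H,\Delta_k\rangle-\sqrt{v_T}\sum_tZ_t$. Adding and subtracting the conditional means yields
$$\frac{\mathrm{Rem}}{\sqrt{v_T}}=\frac1{\sqrt{v_T}}\sum_k\alpha_k\langle H-q_H\odot G_k,\Delta_k\rangle-\sum_t(Z_t-\mathbb E_{t-1}Z_t). \tag{8}$$

### S.1.2 Step 2: The Bias

**Lemma S.1 (Distance to the Tangent Space).** *Let $\widehat{\mathcal T}\in\mathcal M_{\mathbf r}$ have tangent space $\mathbb T$, and let $\Delta=\widehat{\mathcal T}-\mathcal T^\star$. Then*
$$\operatorname{dist}_F(\Delta,\mathbb T)\le\min\{\|\Delta\|_F,\ d\|\Delta\|_F^2/\lambda_\star\}.$$

Equation (1) says that $H-q_H\odot G_k$ is orthogonal to $\mathbb T_k$. Its norm is at most $\|H\|_F+\|G_k\|_F$. Therefore
$$|\langle H-q_H\odot G_k,\Delta_k\rangle|\le d\,(\|H\|_F+\|G_k\|_F)\min\{e_k,e_k^2/\lambda_\star\}.$$
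By (3), the first term in (8) is $o_p(1)$.

### S.1.3 Step 3: The Sampling Fluctuation

Let $\phi(x)=\min\{|x|,x^2\}$.

**Lemma S.2 (Truncation).** *Let $(W_t)_{t\le T}$ be an adapted triangular array with $\mathbb E_{t-1}|W_t|<\infty$. If $\sum_t\mathbb E_{t-1}\phi(W_t)\to_p0$, then*
$$\sum_t(W_t-\mathbb E_{t-1}W_t)\to_p0\qquad\text{and}\qquad\sum_tW_t^2\to_p0.$$

For $t\in\mathcal E_k$, Cauchy–Schwarz and the bound $q_H(i)/\pi_t(i)\le1/\varepsilon_t$ give, respectively,
$$\mathbb E_{t-1}|Z_t|\le\frac{\tau_k}{N\sqrt{v_T}},\qquad \mathbb E_{t-1}Z_t^2\le\frac{\tau_k^2}{N^2v_T\varepsilon_t}.$$
These inequalities hold pathwise, so we may sum them over a batch of random length. Put $a_k=\alpha_k\tau_k/\sqrt{v_T}$ and $b_k=a_k\min\{1,\mu_k^{-1/2}\}$. Then
$$\sum_{t\in\mathcal E_k}\mathbb E_{t-1}\phi(Z_t)\le\min\{a_k,\ a_k^2/\mu_k\}\le b_k+b_k^2 .$$
The last step holds because $a_k=b_k$ when $\mu_k\le1$, while $a_k^2/\mu_k=b_k^2$ otherwise.

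By (3), $\sum_kb_k\to_p0$, and so $\sum_kb_k^2\to_p0$ as well. Lemma S.2 gives
$$\sum_t(Z_t-\mathbb E_{t-1}Z_t)\to_p0,\qquad\sum_tZ_t^2\to_p0. \tag{9}$$
Together with Step 2, this proves $\mathrm{Rem}/\sqrt{v_T}\to_p0$.

### S.1.4 Step 4: Variance Consistency

For every $\epsilon>0$, we have $\phi(x^2)\le\epsilon^2x^2+x^2\mathbf 1\{|x|>\epsilon\}$. Hence
$$\sum_t\mathbb E_{t-1}\phi(X_t^2)\le\epsilon^2V_T/v_T+\ell_T(\epsilon)=\epsilon^2+o_p(1).$$
Since $\epsilon$ is arbitrary, Lemma S.2 applies to $W_t=X_t^2$. It gives $\sum_tX_t^2=V_T/v_T+o_p(1)\to_p1$.

Now $\widehat V_T/v_T=\sum_t(X_t-Z_t)^2$. By the Euclidean triangle inequality and (9),
$$\Big|(\widehat V_T/v_T)^{1/2}-\Big(\sum_tX_t^2\Big)^{1/2}\Big|\le\Big(\sum_tZ_t^2\Big)^{1/2}\to_p0 .$$
Thus $\widehat V_T/v_T\to_p1$, and Assumption 2 implies (4).

### S.1.5 Completion of the Proof

**Lemma S.3 (Martingale Central Limit Theorem).** *Let $(X_t)_{t\le T}$ be an adapted triangular array with $\mathbb E_{t-1}X_t=0$. Suppose that $\sum_t\mathbb E_{t-1}X_t^2\to_p1$ and that $\sum_t\mathbb E_{t-1}[X_t^2\mathbf 1\{|X_t|>\epsilon\}]\to_p0$ for all $\epsilon>0$. Then $\sum_tX_t\Rightarrow N(0,1)$.*

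*Proof of Theorem 1.* Assumption 1 supplies the hypotheses of Lemma S.3 for $X_t=\psi_t/\sqrt{v_T}$. Under (4),
$$\frac{\widehat\theta_{\rm db}-\theta^\star}{\widehat V_T^{1/2}}=\frac{\sum_tX_t+o_p(1)}{1+o_p(1)}\Rightarrow N(0,1).$$
The coverage statement follows because the limit law is continuous. This proves (a), and Steps 1–4 prove (b). ∎

*Proof of Corollary 2.* We check the two assumptions. The conditional moments of $w_t$ are finite sums over actions, and $\mathcal L_T$ bounds $|w_t|$ at every action. Condition (ii) therefore gives, pathwise,
$$\mathbb E_{t-1}X_t^4\le\kappa\,\mathbb E_{t-1}w_t^4\le\kappa\mathcal L_T^2\,\mathbb E_{t-1}w_t^2\le\kappa\nu^{-2}\mathcal L_T^2\,\mathbb E_{t-1}X_t^2 .$$
Hence $\ell_T(\epsilon)\le\kappa(\nu\epsilon)^{-2}\mathcal L_T^2V_T/v_T\to_p0$, and Assumption 1 holds.

By (i), $\tau_k\le C_ge_k$, and $e_k\le M_T\bar r_{k-1}$ for all inference batches, where $1\le M_T=O_p(1)$. If $\mu_k\ge L_T$, the bracket in (3) is at most $M_T^2$ times the bracket in (6). If $\mu_k<L_T$, it is at most $\|H\|_Fe_k^2/\lambda_\star+2C_ge_k$, which is at most twice the bracket in (7). Thus (iii) gives Assumption 2, and Theorem 1(b) applies. ∎

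## S.2 PROOFS OF THE TECHNICAL LEMMAS

### S.2.1 Proof of Lemma S.1

The bound $\|\Delta\|_F$ holds because $0\in\mathbb T$. For the other bound, let a matrix $P_j$, $Q_j$, or $B_j$ act on tensors by mode-$j$ multiplication. Actions in different modes commute.

Let $P_j$ be the orthogonal projector onto the column space of $\mathrm{Mat}_j(\widehat{\mathcal T})$, and put $Q_j=I-P_j$. With $S_j=\mathrm{Mat}_j(\mathcal T^\star)$, define
$$B_j=Q_jS_jS_j^\dagger=-Q_j\,\mathrm{Mat}_j(\Delta)\,S_j^\dagger .$$
The two expressions agree because $Q_j\widehat{\mathcal T}=0$. The second shows that $\|B_j\|_{\rm op}\le\|\Delta\|_F/\lambda_\star$. The first shows that $B_j\mathcal T^\star=Q_j\mathcal T^\star$, so
$$Q_j\Delta=-B_j\mathcal T^\star=B_j\Delta-B_j\widehat{\mathcal T}.$$
Apply the telescoping identity $I=P_1\cdots P_d+\sum_jP_1\cdots P_{j-1}Q_j$ to $\Delta$. Since every $P_l$ fixes $\widehat{\mathcal T}$,
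$$\Delta=\Big(P_1\cdots P_d\Delta-\sum_jB_j\widehat{\mathcal T}\Big)+\sum_jP_1\cdots P_{j-1}B_j\Delta .$$
The last sum has norm at most $d\|\Delta\|_F^2/\lambda_\star$.

It remains to see that the terms in parentheses are tangent. The curve $(I+sB_j)\widehat{\mathcal T}$ stays in $\mathcal M_{\mathbf r}$ for small $|s|$, because $I+sB_j$ is invertible. So does the curve $\widehat{\mathcal T}+sP_1\cdots P_d\Delta$: its mode-$j$ column space lies in the range of $P_j$, and a small perturbation cannot lower a rank. The velocities of these curves are $B_j\widehat{\mathcal T}$ and $P_1\cdots P_d\Delta$. ∎

### S.2.2 Proof of Lemma S.2

Fix $\delta>0$ and let
$$W_t'=W_t\,\mathbf 1\Big\{\sum_{s\le t}\mathbb E_{s-1}\phi(W_s)\le\delta\Big\}.$$
The indicators are predictable, and with probability tending to one they all equal one. On that event, neither the variables nor their conditional means have changed.

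Split $W_t'=U_t+R_t$, where $U_t=W_t'\mathbf 1\{|W_t'|\le1\}$. By construction,
$$\mathbb E\sum_tU_t^2+\mathbb E\sum_t|R_t|=\mathbb E\sum_t\mathbb E_{t-1}\phi(W_t')\le\delta .$$
Orthogonality of the martingale differences $U_t-\mathbb E_{t-1}U_t$ and the triangle inequality give
$$\mathbb E\Big|\sum_t(W_t'-\mathbb E_{t-1}W_t')\Big|\le\sqrt\delta+2\delta,\qquad \mathbb E\Big(\sum_tW_t'^2\Big)^{1/2}\le\sqrt\delta+\delta .$$
Apply Markov's inequality, let $T\to\infty$, and then let $\delta\to0$. ∎

### S.2.3 Proof of Lemma S.3

This standard result (Brown, 1971; Hall & Heyde, 1980, Corollary 3.1) is also used in [R]. We include the classical characteristic-function argument for completeness.

Let $s_t=\mathbb E_{t-1}X_t^2$. Multiplying $X_t$ by the predictable indicator $\mathbf 1\{s_1+\dots+s_t\le2\}$ preserves the hypotheses and changes the sum with vanishing probability. We may therefore assume that $\sum_ts_t\le2$. The Lindeberg sum $\ell_T(\epsilon)$ is then at most $2$, so $\mathbb E\ell_T(\epsilon)\to0$.

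Fix $u\in\mathbb R$ and let $D_t=\prod_{j\le t}\exp(\mathrm iuX_j+u^2s_j/2)$. Then
$$|\mathbb E_{t-1}D_t-D_{t-1}|\le e^{u^2}\big|\mathbb E_{t-1}e^{\mathrm iuX_t}-e^{-u^2s_t/2}\big|\le C_u\big[\mathbb E_{t-1}\min\{X_t^2,|X_t|^3\}+s_t^2\big].$$
The second inequality compares both terms with $1-u^2s_t/2$ by Taylor's formula. Since $s_t\le\epsilon^2+\ell_T(\epsilon)$, summation gives
$$|\mathbb ED_T-1|\le C_u\{2\epsilon+2\epsilon^2+3\,\mathbb E\ell_T(\epsilon)\}.$$
As $\epsilon$ is arbitrary, $\mathbb ED_T\to1$. Finally, $\sum_ts_t$ is bounded and tends to one in probability, so $\mathbb E\exp(\mathrm iu\sum_tX_t)\to e^{-u^2/2}$. Lévy's continuity theorem completes the proof. ∎
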